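\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}

\title{Improved Bilevel Model: Convergence from a One-Step Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bilevel program is often approximated by replacing its inner problem with $K$ steps of an iterative method. For the method BiG-SAM, the main theorem of Li, Gu and Huang states that the minima and minimizers of these approximations converge to those of their improved bilevel model. Existing proofs combine a convergence theorem for the inner method with a separate study of the dependence on the outer variable. We replace both parts by one inequality for a single inner step, obtained from the mean value inequality and the expansion of a square. Its constants do not involve the outer variable, so the approximations converge uniformly and the theorem follows. The proof is self-contained and allows a wider range of step sizes and weights than the original.
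\end{abstract}

\section{Introduction}
In bilevel programming, an outer objective is evaluated at a solution of an inner optimization problem. Hyper-parameter optimization and meta-learning have this form, and a common way to treat them is to unroll $K$ steps of an inner solver \cite{franceschi}. When the inner problem has several solutions, the solver has to select the right one. Li, Gu and Huang \cite{lgh}, concurrently with Liu et al.\ \cite{liu20}, select the solution that is best for the outer objective by unrolling BiG-SAM \cite{sabach}. The main theoretical result of \cite{lgh}, its Theorem~1, says that the unrolled objective $f_K$ and the exact objective $f$ satisfy $\min f_K\to\min f$ and $\argmin f_K\to\argmin f$.

The proof in \cite{lgh} has four stages. It establishes Kuratowski continuity of the inner solution set, deduces continuity of $f$, imports the convergence theorem for BiG-SAM \cite{sabach,xu}, and argues that this convergence is uniform in the outer variable.

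We avoid these stages by cutting the segment from the desired inner solution to the current iterate at the point where it leaves the inner solution set. Let $d$ be the length of the piece outside that set. The inner gradient lowers the squared error by a multiple of $d^2$. The outer gradient, taken with a small step $b$, contracts the squared error at a cost of order $bd+b^2$. Completing the square eliminates $d$ and leaves a scalar recursion. Our contributions are:
\begin{enumerate}[label=(\roman*)]
\item a complete proof of \cite[Theorem~1]{lgh} that uses only calculus and basic facts about convex functions and projections;
\item a uniform error bound, from which continuity of $f$ follows at no extra cost;
\item weaker conditions on the step sizes and weights, with examples showing that they cannot be dropped.
\end{enumerate}

\paragraph{Organization.} Section~\ref{sec:rw} reviews earlier proofs and the ideas we borrow. Section~\ref{sec:model} recalls the model and the algorithm. Section~\ref{sec:ta} contains the whole proof, Section~\ref{sec:ex} gives the examples, and Section~\ref{sec:c} concludes. Two by-products are recorded in Appendix~\ref{app}.

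\paragraph{Notations.} The inner variable is $\omega$ and the outer variable is $\lambda$. The symbols $\nabla$ and $\nabla^2$ always refer to $\omega$, and we drop $\lambda$ from the notation when it is fixed. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $[z,x]$ for the segment from $z$ to $x$.

\section{Related Work}
\label{sec:rw}
For a fixed outer variable, the task is to minimize one convex function over the minimizers of another. Gradient steps with a vanishing weight on the outer function were analyzed by Solodov \cite{solodov}, and later by Latafat et al.\ \cite{latafat}. Sabach and Shtern \cite{sabach} derive the convergence of BiG-SAM from the viscosity theorem of Xu \cite{xu}. The proof of that theorem passes through boundedness, asymptotic regularity and a subsequence argument before reaching a scalar recursion. The error term of this recursion depends on the trajectory. It therefore depends on $\lambda$, and \cite{lgh} gives no uniform bound for it. Our conditions on the weights are those of Halpern \cite{halpern}, which are known to suffice for his iteration when the map is averaged \cite{chidume,suzuki}.

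With an outer variable present, Franceschi et al.\ \cite{franceschi} pass from uniform convergence of the inner iterates to convergence of minima and minimizers. Our proof ends with this standard step, as does the proof in \cite{lgh}. Liu et al.\ \cite{liu20,liu23} take another route. They combine pointwise convergence of $f_K$, a uniform estimate for the inner objective gap, and a semicontinuity argument along subsequences. They use weights of order $1/k$, but need no lower bound on the inner Hessian, and we do not claim to reprove their results in that generality. Chen et al.\ \cite{chen} follow the same route on manifolds under quadratic growth.

Absorbing a linear loss by the quadratic growth of the inner function is a known device. It underlies the penalty analyses of Attouch and Czarnecki \cite{attouch} and Peypouquet \cite{peypouquet}; see also Bo\c{t} et al.\ \cite{bot}. The estimates closest to ours are those of Samadi, Burbano and Yousefian \cite[Lemmas~9 and~10]{samadi}, for problems with no outer variable. Their first lemma bounds the outer gap from below using the distance to the inner solution set, as we do in Eq.~\eqref{eq:g}. Their second is a one-step inequality in function values, under a step restriction that excludes part of the BiG-SAM range. Rates for Halpern and viscosity iterations under error bounds appear in \cite{barros,visc}. What we add is the segment argument of Proposition~\ref{prop}, and the observation that the resulting one-step bound proves the entire theorem of \cite{lgh}.

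\section{Improved Bilevel Model}
\label{sec:model}
\subsection{Formulation}
Given an outer function $g$ and an inner function $h$, the model of \cite{lgh} is
\begin{equation}
\label{eq:model}
\min_{\lambda\in\Lambda}\ f(\lambda):=g(\omega_\lambda,\lambda),
\qquad \omega_\lambda=\argmin_{\omega\in\Omega^*_\lambda}g(\omega,\lambda),
\qquad \Omega^*_\lambda=\argmin_{\omega\in\Omega}h(\omega,\lambda).
\end{equation}

\subsection{Algorithm}
\label{sec:alg}
Algorithm~1 of \cite{lgh} starts from a fixed $\omega_0$. It averages a gradient step of size $t$ on $h$ and a gradient step of size $s$ on $g$, with weights $\alpha_{k+1}$ and $1-\alpha_{k+1}$:
\begin{equation}
\label{eq:alg}
\omega_{k+1}=\omega_k-a_k\nabla h(\omega_k,\lambda)-b_k\nabla g(\omega_k,\lambda),
\qquad a_k=t\alpha_{k+1},\quad b_k=s(1-\alpha_{k+1}).
\end{equation}
The unrolled objective is $f_K(\lambda)=g(\omega_K(\lambda),\lambda)$.

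In \cite{lgh}, $g$ is both Lipschitz and strongly convex in $\omega$, which cannot hold on all of $\mathbb R^n$. The setting thus has two readings, and we cover both. In the first, the hypotheses are imposed on $\Omega$, which is convex and contains the iterates. For this reading we take $\omega_0\in\Omega$ and study the more general iteration
\begin{equation}
\label{eq:proj}
\omega_{k+1}=P\big(\omega_k-a_k\nabla h(\omega_k,\lambda)-b_k\nabla g(\omega_k,\lambda)\big),
\end{equation}
where $P$ is the projection onto $\Omega$, as in \cite{solodov,liu23}. It coincides with Eq.~\eqref{eq:alg} whenever the latter stays in $\Omega$. In the second reading, the iterates of Eq.~\eqref{eq:alg} move freely in $\mathbb R^n$ and $\Omega$ just contains the inner solutions. Theorem~\ref{th:main} treats the first reading and Theorem~\ref{th:free} the second.

\section{Theoretical Analysis}
\label{sec:ta}
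We work under the assumptions of \cite{lgh}, writing $\sigma,L,S$ for its positive constants $\sigma_g,L_{\nabla h},S_{\nabla^2h}$:
\begin{enumerate}[label=(\roman*)]
\item $\Lambda\subset\mathbb R^m$ is nonempty and compact;
\item $\Omega\subset\mathbb R^n$ is nonempty, compact and convex;
\item $g$ is Lipschitz, its gradient is $L_{\nabla g}$-Lipschitz, and each $g(\cdot,\lambda)$ is $\sigma$-strongly convex;
\item $h$ is Lipschitz, its gradient is $L$-Lipschitz, and each $h(\cdot,\lambda)$ is convex. Wherever $\nabla h\ne0$, the Hessian exists and $\nabla^2h\succeq SI$.
\end{enumerate}
As usual, the gradients are understood to be defined and Lipschitz on a neighborhood of $\Omega\times\Lambda$. Each $\Omega^*_\lambda$ is nonempty, compact and convex, so $\omega_\lambda$ exists and is unique.

Through its use of \cite{sabach}, the proof in \cite{lgh} requires $t\le1/L$ and $s\le2/(L_{\nabla g}+\sigma)$. It also requires the weights $1-\alpha_k$ of the outer step to tend to $0$, to have infinite sum, and to have consecutive ratios tending to $1$. We need only
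\begin{equation}
\label{eq:par}
0<t<2/L,\qquad s>0,\qquad \alpha_k\in[0,1],\qquad \alpha_k\to1,\qquad \sum_k(1-\alpha_k)=\infty.
\end{equation}
Decreasing $S$ if necessary, assume $S\le L$. Put
\[
G=\max_{\Omega\times\Lambda}\|\nabla g\|,\qquad \kappa(a)=\min\{aS,\ 2-aL\}\in(0,1]\quad\text{for }0<a<2/L.
\]
In the next two statements, fix $\lambda\in\Lambda$, $x\in\Omega$ and $a\in(0,2/L)$, and write
\[
z=\omega_\lambda,\qquad r=\|x-z\|,\qquad \kappa=\kappa(a).
\]
We begin with the effect of the inner gradient.

\begin{proposition}
\label{prop}
Let $p$ be the point of $[z,x]\cap\Omega^*_\lambda$ closest to $x$. Put $d=\|x-p\|$ and $y=x-a(\nabla h(x)-\nabla h(p))$. Then
\begin{equation}
\label{eq:h}
\|y-z\|^2\le r^2-\kappa d^2,\qquad \|y-x\|\le2d.
\end{equation}
\end{proposition}
\begin{proof}
No point strictly between $p$ and $x$ minimizes $h$, so $\nabla h\ne0$ at these points by convexity. By (iv), they satisfy $SI\preceq\nabla^2h\preceq LI$, and hence $\|I-a\nabla^2h\|\le1-\kappa$. The mean value inequality for $\omega\mapsto\omega-a\nabla h(\omega)$ on $[p,x]$ gives $\|y-p\|\le(1-\kappa)d$. Thus $\|y-x\|\le2d$. Since $\|p-z\|=r-d$, we also get $\|y-z\|\le r-\kappa d$. Finally, $(r-\kappa d)^2=r^2-\kappa d(2r-\kappa d)\le r^2-\kappa d^2$, because $\kappa d\le d\le r$.
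\end{proof}

Adding the outer gradient gives the one-step inequality.

\begin{lemma}
\label{lem}
For every $b\ge0$, the point $x^+=P(x-a\nabla h(x)-b\nabla g(x))$ satisfies
\begin{equation}
\label{eq:step}
\|x^+-z\|^2\le(1-\sigma b)\,r^2+10\,G^2b^2/\kappa.
\end{equation}
\end{lemma}
\begin{proof}
Take $p,d,y$ from Proposition~\ref{prop}. Optimality of $p$ gives $\langle\nabla h(p),\omega-p\rangle\ge0$ for $\omega\in\Omega$, and convexity gives $\langle\nabla h(p),p-z\rangle\ge h(p)-h(z)=0$. The sum of these inequalities says that $z=P(z-a\nabla h(p))$. As $P$ is nonexpansive,
\begin{equation}
\label{eq:P}
\|x^+-z\|\le\|y-z-b\nabla g(x)\|.
\end{equation}
Since $p\in\Omega^*_\lambda$, we have $g(z)\le g(p)\le g(x)+Gd$. Strong convexity then yields
\begin{equation}
\label{eq:g}
\langle\nabla g(x),x-z\rangle\ge\tfrac\sigma2r^2+g(x)-g(z)\ge\tfrac\sigma2r^2-Gd.
\end{equation}
As $\|y-x\|\le2d$, it follows that $\langle\nabla g(x),y-z\rangle\ge\frac\sigma2r^2-3Gd$. Squaring Eq.~\eqref{eq:P} and using Eq.~\eqref{eq:h},
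\[
\|x^+-z\|^2\le r^2-\kappa d^2-\sigma br^2+6Gbd+G^2b^2.
\]
The claim follows from $6Gbd-\kappa d^2\le9G^2b^2/\kappa$ and $\kappa\le1$.
\end{proof}

No constant in Eq.~\eqref{eq:step} depends on $\lambda$, so it remains only to iterate.

\begin{theorem}[{\cite[Theorem~1]{lgh}}]
\label{th:main}
Assume (i)--(iv) and Eq.~\eqref{eq:par}, and let the iterates follow Eq.~\eqref{eq:proj}. Then $f_K\to f$ uniformly on $\Lambda$, the functions $f_K$ and $f$ attain their minima, and as $K\to\infty$:
\begin{enumerate}[label=(\alph*)]
\item $\min f_K\to\min f$;
\item $\argmin f_K\to\argmin f$. That is, every sequence $\lambda_K\in\argmin f_K$ has a cluster point, and all its cluster points lie in $\argmin f$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $e_k=\sup_{\lambda\in\Lambda}\|\omega_k(\lambda)-\omega_\lambda\|^2<\infty$ and $C=20G^2/\kappa(t)$. Since $a_k\to t$ and $b_k\to0$, all large $k$ satisfy $\kappa(a_k)\ge\kappa(t)/2$ and $\sigma b_k\le1$. For these $k$, Lemma~\ref{lem} gives
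\begin{equation}
\label{eq:rec}
e_{k+1}\le(1-\sigma b_k)e_k+Cb_k^2.
\end{equation}
We solve this classical recursion (cf.\ \cite{chung}) directly. Given $\varepsilon>0$, choose $N$ so that all $k\ge N$ are large in the above sense and satisfy $Cb_k\le\sigma\varepsilon$. Then $e_{k+1}-\varepsilon\le(1-\sigma b_k)(e_k-\varepsilon)$ for $k\ge N$, whence
\begin{equation}
\label{eq:bound}
e_K\le\varepsilon+e_N\exp\Big(-\sigma\sum_{k=N}^{K-1}b_k\Big)\qquad(K\ge N).
\end{equation}
Because $\sum b_k=\infty$ and $\varepsilon$ is arbitrary, $e_K\to0$. Hence $\delta_K:=\sup_\Lambda|f_K-f|\le G\sqrt{e_K}\to0$.

Each $f_K$ is a composition of continuous maps, so the uniform limit $f$ is continuous too, and all the minima over the compact set $\Lambda$ are attained. The bound $|\min f_K-\min f|\le\delta_K$ proves (a). If $\lambda_K$ minimizes $f_K$, then $f(\lambda_K)\le\min f+2\delta_K$. Compactness of $\Lambda$ and continuity of $f$ now give (b).
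\end{proof}

The meaning of convergence in (b) is that of \cite{franceschi}, from which \cite{lgh} takes it. As in \cite{lgh}, the statement concerns global minimizers of $f_K$, and it makes no assertion about the outer gradient iteration used to look for them. The same proof covers the second reading of Section~\ref{sec:alg}.

\begin{theorem}
\label{th:free}
Let $\Lambda$ and $\Omega$ be nonempty and compact. Suppose that (iii) and (iv) hold on $\mathbb R^n\times\Lambda$, except that $g$ and $h$ themselves need not be Lipschitz, and that $\Omega^*_\lambda=\argmin_{\mathbb R^n}h(\cdot,\lambda)$ for every $\lambda$. Under Eq.~\eqref{eq:par}, the conclusions of Theorem~\ref{th:main} hold for the iteration in Eq.~\eqref{eq:alg}, started at any $\omega_0\in\mathbb R^n$.
\end{theorem}
\begin{proof}
The proof of Proposition~\ref{prop} applies to every $x\in\mathbb R^n$. Now $\nabla h(p)=0$, so Eq.~\eqref{eq:P} is an equality for the unprojected step. The rest of the proof of Lemma~\ref{lem} uses $G$ only to bound $\|\nabla g\|$ on $[z,x]$, where $G+L_{\nabla g}r$ is a valid bound. Therefore
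\[
\|x^+-z\|^2\le(1-\sigma b)r^2+20\,(G^2+L_{\nabla g}^2r^2)\,b^2/\kappa.
\]
Each $e_k$ is finite, since $\omega_k(\cdot)$ is continuous on $\Lambda$ and $\omega_\lambda\in\Omega$. Since $b_k\to0$, Eq.~\eqref{eq:rec} holds for large $k$ with $\sigma/2$ and $2C$ in place of $\sigma$ and $C$. So $e_K\to0$ and $\delta_K\le(G+L_{\nabla g}\sqrt{e_K})\sqrt{e_K}\to0$. The last paragraph of the previous proof applies unchanged.
\end{proof}

\section{Examples}
\label{sec:ex}
The conditions that we made explicit cannot be omitted from the theorem. In the following examples $\Omega=[-1,1]$, and $\Lambda$ is a single point except in the last one.

\paragraph{Weights.} For $h=\omega^2/2$, $g=(\omega-1)^2/2$ and $t=s=1$, we get $f_K=\alpha_K^2/2$ and $f=1/2$. So $\alpha_k\to1$ is necessary. In particular, the schedule $k^{-1/4}$ reported in \cite{lgh} must be read as the weight of the outer step, which is the convention of \cite{sabach}. For $h=0$, $g=\omega^2/2$, $s=1/2$ and $\omega_0=1$, we get $\omega_K=\prod_{k=1}^K(1-\frac{1-\alpha_k}2)$. Here $f_K\to f=0$ only if $\sum(1-\alpha_k)=\infty$. Both examples follow the pattern of Halpern's \cite{halpern}.

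\paragraph{Step size.} For $h=g=\omega^2/2$, $t=s=2$ and $\omega_0=1$, we get $\omega_K=(-1)^K$ and $f_K=1/2\ne f$. So $t=2/L$ must be excluded.

\paragraph{Domain.} For $h=0$, $g=(\omega-2)^2/2$ and $s=1$, the unprojected iterates tend to $2$. Then $f_K\to0$, while $f=1/2$. An iteration that may leave $\Omega$ thus needs a condition linking $\Omega$ to the unconstrained problem, such as the one in Theorem~\ref{th:free}. The appeal to \cite{sabach} in \cite{lgh} uses that same condition.

\paragraph{Minimizers.} For $\Lambda=[0,1]$, $h=g=(\omega-\lambda)^2/2$, $t=s=1/2$ and $\omega_0=0$, we get $f_K=4^{-K}\lambda^2/2$ and $f=0$. Hence $\argmin f_K=\{0\}$ and $\argmin f=[0,1]$, so (b) cannot be strengthened to two-sided convergence of sets.

\section{Conclusion}
\label{sec:c}
The convergence theorem for the improved bilevel model follows from Eq.~\eqref{eq:step}, an estimate for one inner step at one value of the outer variable. The proof never compares the solution sets for different values of $\lambda$, and it calls on no convergence theorem for the inner method.

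\appendix
\section{More Consequences of the Proof}
\label{app}
Both remarks concern the setting of Theorem~\ref{th:main}, and neither is needed above.

\paragraph{A uniform rate.} Let $1-\alpha_k=k^{-\gamma}$ with $0<\gamma<1$. For large $K$, apply Eq.~\eqref{eq:bound} with $N=\lceil K/2\rceil$ and $\varepsilon=Cb_N/\sigma$. We have $e_N\le(\operatorname{diam}\Omega)^2$, and the sum in the exponent has order $K^{1-\gamma}$. Hence $e_K=O(K^{-\gamma})$ and $\sup_\Lambda|f_K-f|=O(K^{-\gamma/2})$.

\paragraph{An error bound in place of the Hessian.} The Hessian condition enters only through Eq.~\eqref{eq:h}. Suppose instead that each $h(\cdot,\lambda)$ is convex with $L$-Lipschitz gradient on $\mathbb R^n$, that $\nabla h=0$ on $\Omega^*_\lambda$, and that $\|\nabla h(x)\|\ge S\dist(x,\Omega^*_\lambda)$ on $\Omega$. Take $p$ to be the point of $\Omega^*_\lambda$ nearest to $x$. Then $\|y-x\|\le aLd\le2d$. The co-coercivity inequality $\langle\nabla h(x),x-z\rangle\ge\|\nabla h(x)\|^2/L$ \cite[Theorem~2.1.5]{nesterov} gives
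\[
\|y-z\|^2\le r^2-a(2/L-a)\|\nabla h(x)\|^2\le r^2-a(2/L-a)S^2d^2.
\]
So Eq.~\eqref{eq:h} holds with $\kappa(a)=a(2/L-a)S^2\in(0,1]$, and the proofs of Lemma~\ref{lem} and Theorem~\ref{th:main} apply as written.

\end{document}
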